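\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Sampling for Biomanufacturing Harvest Decisions under Model Risk:\\ A Sharp Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measurement of a fermentation batch shows where the batch stands, and it also improves the process model on which the harvesting decision rests. We determine how many measurements to buy, and when, as their unit cost $c$ tends to zero. We use a continuous-time version of the Bayesian harvesting model of Wang, Xie, Martagan, Akcay and van Ravenstein, with unknown growth rates and variances, a protein cap, a failure limit and a deadline. Measurements are exact, the prior has a smooth positive density on a bounded box with positive growth rates, and two profitability conditions hold. We prove that the best policy falls short of free continuous monitoring by $(\Gamma+o(1))\sqrt{2c}$, where $\Gamma>0$ is an explicit average sensitivity of the harvest boundary to the variances. A loss of $\eps$ therefore takes asymptotically $\Gamma^2/(2\eps)$ measurements on average, whereas $O(\ln^2(1/\eps))$ suffice if only the growth rates are unknown. Every first-order optimal policy takes almost all of its measurements in a vanishing window around the harvest. When the number of historical observations is of order $c^{-1/2}$, we also obtain the sharp gap to perfect information and identify the batches for which more data should be bought.
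\end{abstract}

\section{Introduction}

A fermentation batch accumulates a valuable protein together with impurities that are costly to remove. Both grow at random rates, and the batch is lost if the impurity reaches a specified limit. The operator has to choose the harvesting time, often with only a few earlier runs from which to estimate the process.

Wang et al.~\cite{wang} formulated this decision as a Bayesian stopping problem in which the means and variances of both growth rates are unknown. They call this parameter uncertainty \emph{model risk}. Their measurements arrive on a fixed schedule at no charge, and they examine numerically how the reward depends on the amount of historical data and on the measurement frequency. They leave two directions open: sampling decisions that weigh the cost of data against its benefit, and a continuous-time model. We treat the two together.

\subsection{The Sampling Problem: Trade-offs and Challenges}

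Measurements are needed to \emph{track} the batch, so that it is stopped close to the harvest boundary. They are also needed to \emph{locate} that boundary, which depends on the unknown parameters. This raises our first question: \textit{(1) When every measurement has a price, how much profit must be given up, and which of the two needs determines the amount?}

The value of a better estimate is not known at the start. One batch runs to the protein cap, whose position involves no model risk. Another ends where waiting has just ceased to pay, and there an estimation error matters. Hence we ask: \textit{(2) How many measurements should a given batch receive, and at what times?}

Finally, measurements within a batch and historical runs are not interchangeable. More frequent sampling of one batch gives unlimited information on the variances but only bounded information on the mean growth rates. \textit{(3) To what extent can new measurements replace historical data?}

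\subsection{Contributions}

We answer these questions to first order as the measurement cost $c$ tends to zero. All results concern exact measurements and are proved under Assumption~\ref{ass}, which restricts the prior to a bounded box with positive growth rates and requires the batch to be worth running.

We attach to each batch a sensitivity $a\ge0$, determined by the point at which it would be harvested under continuous monitoring. Theorem~\ref{thm:main}(i) shows that the smallest possible sum of lost reward and sampling cost is $(\E[a]+o(1))\sqrt{2c}$, with $\E[a]>0$. The lower bound covers all adaptive and randomized policies. With known variances the same sum is $O(c\ln^2(1/c))$, even though the growth rates are unknown. Model risk in the variances thus changes the number of measurements needed from polylogarithmic to polynomial in the accuracy (Corollary~\ref{cor}).

Theorem~\ref{thm:structure} describes all first-order optimal policies. A batch must receive about $a/\sqrt{2c}$ measurements, and these must be concentrated at the harvest. Theorem~\ref{thm:main}(ii) treats a historical sample of size of order $c^{-1/2}$. It splits the gap to perfect information into a part that sampling can reduce and a part that it cannot.

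We make no regularity assumption on the harvest boundary. We prove that it is a control limit in the impurity level and that, away from the cap, the failure limit and the deadline, it is continuously differentiable in the unknown parameters.

\section{Literature Review}

Our work is related to three streams of research: (1) harvesting and stopping with an estimated model, (2) stopping with costly observations, and (3) sequential estimation.

Martagan et al.~\cite{martagan} optimized harvesting with failure risk for a known model, and Wang et al.~\cite{wang} added model risk. For other stopping problems, Christensen et al.~\cite{christensen} derived regret rates for an unknown diffusion, and Jin et al.~\cite{jin} bounded the sample complexity for independent rewards. In these studies the state is observed for free at every decision epoch.

Costly observation goes back at least to Bather~\cite{bather} and Anderson and Friedman~\cite{anderson}. Optimal observation times have been characterized for quickest detection \cite{kravitz,guo} and for sequential testing \cite{dyrssen}. Bartroff~\cite{bartroff} found asymptotically optimal sampling stages for crossing a distant boundary. These works take the variance of the process as known. Keller's square-root rule for inspections \cite{keller} comes from the delay in detecting a failure, which is a different mechanism from ours. Our tracking routine uses the classical walk-on-spheres idea of scaling each step to the distance from the boundary \cite{muller,binder}. Grill et al.~\cite{grill} obtained a similar $\ln^2(1/\eps)$ count for maximizing a Brownian path.

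In Bayesian sequential estimation with quadratic loss, Bickel and Yahav~\cite{bickel} showed that the optimal risk has order $\sqrt c$, with a constant obtained by optimizing the sample size pointwise. This is the closest predecessor of our formula. In our problem the loss function is not given. It is generated by a free boundary and depends on a harvest point that has not yet been reached, and the decision cannot be postponed while data are collected. To our knowledge, the sharp cost of sampling has not been determined before for stopping a diffusion whose variance is unknown.

Our analysis of the boundary adapts known techniques. These are the Markov reduction for an unknown drift \cite{ekstrom}, second-derivative bounds by penalization \cite{jensen,friedman}, the probabilistic approach of De Angelis and Stabile~\cite{deangelis} to Lipschitz boundaries, and boundary Harnack arguments for ratios of derivatives \cite{athan,caffarelli,desilva}. We use standard facts on optimal stopping \cite{peskir}, the It\^o formula for Sobolev functions \cite{krylov} and linear parabolic equations \cite{lieberman}.

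\section{Model}

Section~\ref{sec:process} describes the process, Section~\ref{sec:learning} the available information, and Section~\ref{sec:decision} the decision problem. Appendix~\ref{app:notation} lists the notation.

\subsection{Fermentation Process in Continuous Time}\label{sec:process}

Let $p_t$ and $i_t$ be the protein and impurity amounts, and let $X_t=(X^1_t,X^2_t)=(\ln p_t,\ln i_t)$. We assume
\[
X^j_t=x_{0,j}+\theta_jt+\sigma_j\widetilde B^j_t,\qquad j=1,2,
\]
with independent standard Brownian motions $\widetilde B^1,\widetilde B^2$. At integer times this is the growth model of \cite{wang}. We put $\lambda_j=\ln\sigma_j$. Protein is paid for up to a cap $\bar P>p_0$. The batch fails at the first time $\zeta$ at which the impurity reaches $\bar I>i_0$, and it must be harvested by a deadline $T<\infty$. We write $\bar x_1=\ln\bar P$, $\bar x_2=\ln\bar I$, $z=(t,x_1,x_2)$, $Z_t=(t,X_t)$, $z_0=Z_0$ and $\up=(0,0,1)$.

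\subsection{Bayesian Learning and Historical Data}\label{sec:learning}

The parameters $(\theta,\lambda)$ are drawn from a prior, independently of the Brownian motions. We consider two settings. In each, the benchmark is a decision maker who watches $X$ continuously at no cost and knows a parameter vector $\omega$, which ranges over a box $\Omega$.

\noindent\textbf{Small data.} The historical sample is fixed and is absorbed into the prior. Here $\omega=\lambda$. Continuous monitoring reveals $\lambda$ at once through the quadratic variation, so the benchmark is simply the Bayes policy under continuous monitoring. It still has to learn $\theta$. We set $J=0$ and $q=0$.

\noindent\textbf{Growing data.} The operator holds $J$ observations from $\mathcal N(\theta_j,\sigma_j^2)$ for each $j$. Given the parameters, they are independent of each other and of the batch. We let $J\sqrt c\to q\in(0,\infty)$ as $c\to0$. Here $\omega=(\lambda,\theta)$, so the benchmark has perfect information.

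Let $\cF_t$ be the usual filtration generated by $\omega$, the historical data, any independent randomization and the path up to time $t$. In both settings
\[
dX^j_t=m_j(t,X^j_t;\omega)\,dt+\sigma_j\,dB^j_t
\]
for a Brownian motion $B$ of this filtration. With small data $m_j$ is the posterior mean of $\theta_j$, and with growing data $m_j=\theta_j$. The generator of $Z$ is $\cL=\partial_t+\sum_j(m_j\partial_j+\frac12\sigma_j^2\partial_{jj})$.

\subsection{Sampling and Harvesting Decisions}\label{sec:decision}

\noindent\underline{Reward.} Let $g(x)=c_0+c_1\min\{e^{x_1},\bar P\}-c_2e^{x_2}$. With failure penalty $r_f$ and operating cost $c_u$ per unit time, harvesting at time $\tau$ earns
\[
R_\tau=g(X_\tau)\one\{\tau<\zeta\}-r_f\one\{\tau\ge\zeta\}-c_u\tau .
\]

\noindent\underline{Policy.} A measurement at time $t$ costs $c$ and reveals $X_t$. At time $0$ and after each measurement, a policy $\pi$ chooses either a later time at which to measure, or a time (possibly the present one) at which to harvest. The choice may depend on the historical data, the measurements so far and independent randomization. The number $N$ of measurements must be finite almost surely, and the harvesting time $\tau$ is at most $T$.

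\noindent\underline{Objective.} Let $V(\omega)$ be the supremum of $\E[R_\tau\mid\omega]$ over $\cF_t$-stopping times $\tau\le T$. The \emph{loss} and the \emph{gap} of a policy are
\[
\ell(\pi)=\E V(\omega)-\E R_\tau,\qquad \cG(\pi)=\ell(\pi)+c\,\E N ,
\]
where expectations include the prior. We study $\cG^*(c)=\inf_\pi\cG(\pi)$.

\noindent\underline{Value of Waiting.} Let $Q=\{0\le t<T,\ x_1<\bar x_1,\ x_2<\bar x_2\}$. Let $\partial Q$ consist of its three faces (deadline, cap and failure limit), and let $\tau_Q$ be the exit time of $Z$ from $Q$. The net cost of waiting per unit time in $Q$ is
\[
\kappa(z;\omega)=c_u-\cL g=c_u-c_1e^{x_1}(m_1+\sigma_1^2/2)+c_2e^{x_2}(m_2+\sigma_2^2/2).
\]
The value of waiting is
\begin{equation}\label{eq:W}
W(z;\omega)=\sup_{t\le\tau\le\tau_Q}\E_z\Big[-\int_t^\tau\kappa(Z_s;\omega)\,ds\Big],
\end{equation}
where $\E_z$ refers to the process with parameter $\omega$ started at $z$. We set $W=0$ outside $Q$. The harvest zone is $S_\omega=\{W(\cdot;\omega)=0\}\subset[0,T]\times\mathbb R^2$, and the continue zone $D_\omega$ is its complement. The first entrance time $\tau^*$ of $Z$ into $S_\omega$ is optimal in \eqref{eq:W}. We omit $\omega$ when it is the true parameter.

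\begin{assumption}\label{ass}
(i) The pairs $(\theta_1,\lambda_1)$ and $(\theta_2,\lambda_2)$ are independent. They have smooth, strictly positive densities $f_1,f_2$ on a rectangle $[\theta_-,\theta_+]\times[\lambda_-,\lambda_+]$ with $\theta_->0$.
(ii) $c_0\ge0$, $c_1,c_2,c_u>0$, $r_f>c_2\bar I$ and $c_1\bar P\theta_->c_u$.
(iii) $W(z_0;\omega)>0$ for every $\omega\in\Omega$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. Part (i) covers the normal-inverse-gamma prior of \cite{wang} truncated to a rectangle, and every posterior derived from it. The last inequality in (ii) says that protein growth near the cap covers the operating cost. Part (iii) says that the batch is worth starting, and it holds if $\kappa(z_0;\omega)<0$ for all $\omega$.

\section{Analysis}

Section~\ref{sec:bench} studies the benchmark, Section~\ref{sec:track} the cost of tracking, and Section~\ref{sec:main} the cost of model risk. The sampling policy is given in Appendix~\ref{app:alg} and the proofs in Appendix~\ref{app:proofs}. The letter $C$ denotes a positive constant that does not depend on $c$ and may change from line to line.

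\subsection{Analytical Properties of the Benchmark Policy}\label{sec:bench}

We first express the loss as a cost of harvesting early plus a cost of harvesting late.

\begin{proposition}\label{prop:value}
(i) Uniformly in $\omega$, the function $W$ is Lipschitz in $z$ and $|\partial_{11}W|+|\partial_{22}W|\le C$ a.e.\ in $Q$. Its spatial gradient is continuous in $Q$, $\cL W=\kappa\one_D$ a.e.\ in $Q$, and $\kappa\ge0$ on $S\cap Q$.

(ii) $V(\omega)=g(x_0)+W(z_0;\omega)$, and every policy satisfies
\begin{equation}\label{eq:loss}
c_u\E(\tau-\tau_Q)^+\le\ell(\pi)-\E\Big[W(Z_{\tau\wedge\tau_Q})+\int_0^{\tau\wedge\tau_Q}(\kappa\one_S)(Z_s)\,ds\Big]\le C\Pr(\tau\ge\tau_Q).
\end{equation}
\end{proposition}

The next result shows that the harvest zone moves little when the parameters change.

\begin{proposition}\label{prop:limit}
(i) $W$ is non-increasing in $x_2$, so $D_\omega=\{z\in Q:x_2<\beta(t,x_1,\omega)\}$ for a control limit $\beta\in[-\infty,\bar x_2]$. On $\{0<t<T,\ x_1<\bar x_1\}$, the function $\beta$ is Lipschitz in $(t,x_1,\omega)$ near each point where it is finite.

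(ii) There is a function $K(z)=Ce^{-x_2}$ such that, with $\eps=|\omega-\omega'|$,
\begin{gather}
|W(z;\omega)-W(z;\omega')|\le C\eps\dist(z,\partial Q),\label{eq:lipomega}\\
z\in S_{\omega'}\ \Longrightarrow\ z+K(z)\eps\up\in S_\omega\ \text{ and }\ W(z;\omega)\le CK(z)^2\eps^2 .\label{eq:shift}
\end{gather}

(iii) If $z\in S$, $0\le s\le T-t$ and $r\ge\theta_+s$, then $z+(s,0,r)\in S$.
\end{proposition}

Let $F$ be the open set of all $(t,x_1,\omega)$ with $0<t<T$, $x_1<\bar x_1$, $\omega\in\operatorname{int}\Omega$ and $-\infty<\beta<\bar x_2$. We call the benchmark harvest \emph{economic} if $(\tau^*,X^1_{\tau^*},\omega)\in F$. Otherwise, almost surely, it is forced by the cap, the failure limit or the deadline.

\begin{proposition}\label{prop:smooth}
On $F$, the derivatives $\partial_1\beta$ and $\nabla_\omega\beta$ exist and are continuous, and $\kappa(t,x_1,\beta;\omega)>0$. Uniformly on compact subsets of $F$,
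\begin{equation}\label{eq:quad}
W(z;\omega)=(k^2+o(1))(\beta-x_2)^2\quad\text{as }x_2\uparrow\beta,\qquad\text{where } k=\Big(\frac{\kappa(t,x_1,\beta;\omega)}{\sigma_2^2+\sigma_1^2(\partial_1\beta)^2}\Big)^{1/2}.
\end{equation}
\end{proposition}

We can now define the sensitivities of a batch. If the harvest is economic, we evaluate
\begin{equation}\label{eq:ab}
a=k\Big(\sum_j(\partial_{\lambda_j}\beta)^2\Big)^{1/2},\qquad b=k\Big(\sum_j\sigma_j^2(\partial_{\theta_j}\beta)^2\Big)^{1/2}
\end{equation}
at $(\tau^*,X^1_{\tau^*},\omega)$. If it is forced, we set $a=b=0$. Each setting uses its own benchmark in \eqref{eq:ab}, and $b$ is needed only with growing data. Neither variable depends on $c$ or $J$.

\begin{proposition}\label{prop:positive}
The variables $a$ and $b$ have finite moments of all orders, and $\Gamma=\E[a]>0$. From every state in $D$, the benchmark harvests at the cap with positive probability.
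\end{proposition}

\subsection{Sampling with a Known Harvest Boundary}\label{sec:track}

For $\omega'\in\Omega$, let $d_{\omega'}(z)$ be the smallest $r$ such that the cylinder $[t,t+r^2]\times\{x':|x'-x|\le r\}$ meets $S_{\omega'}$, truncated at $1$. Fix a large constant $C_1$. The routine $\mathrm{Track}(\omega',r)$ ends as soon as the last measured state $z$ has $d_{\omega'}(z)\le r$. Otherwise it waits for a time $d_{\omega'}(z)^2/(C_1\ln(1/c))$ and measures again.

\begin{proposition}\label{prop:track}
Uniformly in $\omega,\omega'$, $r\in[c,1]$ and the starting state, $\mathrm{Track}(\omega',r)$ takes $O(\ln^2(1/c))$ measurements on average. With probability $1-O(c^{10})$, we have $d_{\omega'}(Z_t)\ge r/2$ throughout its waiting periods. Consequently, a policy that is told $\omega$ can achieve a gap of $O(c\ln^2(1/c))$.
\end{proposition}

With small data, being told $\omega$ means being told only the variances. Thus the unknown growth rates and the failure limit do not, by themselves, make monitoring expensive.

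\subsection{Sampling under Model Risk}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $c\to0$.

(i) With small data, $\cG^*(c)=(\Gamma+o(1))\sqrt{2c}$, where $\Gamma=\E[a]\in(0,\infty)$.

(ii) With growing data, that is, $J\sqrt c\to q\in(0,\infty)$,
\begin{equation}\label{eq:main}
\cG^*(c)=\E\Big[\frac{b^2}{J}+\min_{n\ge J}\Big\{\frac{a^2}{2n}+c\,(n-J)\Big\}\Big]+o(\sqrt c).
\end{equation}
\end{theorem}

The terms can be read as follows. From $n$ increments, each $\lambda_j$ is estimated with variance about $1/(2n)$, however short the increments are. By \eqref{eq:quad}, the resulting error in the control limit costs $a^2/(2n)$. The term $b^2/J$ comes from the mean growth rates, and sampling the current batch does not reduce it to first order.

The minimum in \eqref{eq:main} is inside the expectation. The operator can thus do as well as if the sensitivity of the batch were announced before the sample size is chosen. The next theorem shows that this requires postponing the measurements.

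\begin{theorem}\label{thm:structure}
In either setting, let Assumption~\ref{ass} hold and let the policies $\pi_c$ satisfy $\cG(\pi_c)=\cG^*(c)+o(\sqrt c)$. Then, in probability as $c\to0$:
\begin{itemize}
\item[(i)] $\tau\to\tau^*$ and $\sqrt c\,N\to(a/\sqrt2-q)^+$;
\item[(ii)] for every $\eta>0$, the number of measurements outside $[\tau^*-\eta,\tau^*+\eta]$ is $o(c^{-1/2})$.
\end{itemize}
\end{theorem}

To first order, then, the number of observations on the variances should be brought up to $a/\sqrt{2c}$ at the harvest. A batch with $a\le J\sqrt{2c}$, and in particular a batch whose harvest is forced, needs only a negligible number of measurements. With small data, neither an equally spaced schedule nor an initial calibration with order $c^{-1/2}$ measurements is first-order optimal.

\begin{corollary}\label{cor}
With small data and under Assumption~\ref{ass}, the infimum of $\E N$ over policies with loss at most $\eps$ is $(1+o(1))\Gamma^2/(2\eps)$ as $\eps\to0$. If the policy is told the variances, it is $O(\ln^2(1/\eps))$.
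\end{corollary}

\section{Conclusions}

We determined the first-order cost of sampling in a Bayesian harvesting model with exact measurements and a bounded prior. Relative to continuous monitoring, this cost comes entirely from learning the variances, and only from batches whose harvest is economic. The data should be bought at the harvest, in an amount set by the local sensitivity of the control limit.

The results are asymptotic, and we give no rate for the error terms. When almost all harvests are forced, $\Gamma$ is small, and tracking may dominate at moderate measurement costs. Our policy also samples very rapidly, which assay noise would make ineffective. Noisy assays, unbounded priors and correlated growth noise remain open.

\appendix

\section{Summary of Notation}\label{app:notation}

\begin{center}\small
\begin{tabular}{|ll|}\hline
$\theta_j,\ \sigma_j=e^{\lambda_j}$ & mean growth rate and volatility ($j=1$ protein, $j=2$ impurity)\\
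$\omega\in\Omega$ & parameters known to the benchmark\\
$c,\ N,\ J,\ q$ & measurement cost, number of measurements, historical sample size, $\lim J\sqrt c$\\
$\kappa,\ W$ & net cost rate and value of waiting\\
$S,\ D,\ \beta,\ \tau^*$ & harvest zone, continue zone, control limit, benchmark harvesting time\\
$F,\ k$ & set of economic harvest points, coefficient in \eqref{eq:quad}\\
$a,\ b,\ \Gamma$ & sensitivities to the variances and to the means, $\E[a]$\\
$\ell,\ \cG$ & loss, and loss plus sampling cost\\\hline
\end{tabular}
\end{center}

\section{Solution Approach}\label{app:alg}

The policy takes as inputs a number $\eta\in(0,1)$ and a continuous function $\nu(z,\omega)$ with values in $[\eta,1/\eta]$. A \emph{burst} consists of equally spaced measurements over a period of length $c^3$. Its normalized increments are the increments of $X$ divided by the square root of the spacing. All estimates are projected onto $\Omega$. With growing data, $\theta$ is always estimated by the historical sample mean.

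\begin{enumerate}
\item Take a burst of $\lceil\eta/\sqrt c\rceil$ measurements. Estimate each $\sigma_j^2$ by the mean squared normalized increment. Call the resulting parameter vector $\hat\omega_0$.
\item Run $\mathrm{Track}(\hat\omega_0,c^{1/8})$, and let $\rho$ be the time at which it ends.
\item Take a burst of $\lceil\nu(Z_\rho,\hat\omega_0)/\sqrt c\rceil$ measurements. Estimate each $\sigma_j^2$ by averaging the squared normalized increments of this burst together with the $J$ squared historical residuals. Call the resulting vector $\hat\omega_1$.
\item Run $\mathrm{Track}(\hat\omega_1,c)$ and harvest.
\end{enumerate}

The proof of Theorem~\ref{thm:main} takes $\eta$ small and $\nu(Z_{\tau^*},\omega)$ close to $(a/\sqrt2-q)^+$.

\section{Proofs}\label{app:proofs}

\noindent\textbf{Preliminary estimates}

With small data, the posterior density of $\theta_j$ given $\cF_t$ is proportional to $f_j(\theta,\lambda_j)\exp\{(\theta y-\theta^2t/2)/\sigma_j^2\}$, where $y=X^j_t-x_{0,j}$. Hence $m_j$ is smooth, $\sigma_j^2\partial_jm_j=\mathrm{Var}(\theta_j)$ and $\sigma_j^2\partial_tm_j=-\mathrm{Cov}(\theta_j,\theta_j^2)/2$. Since $\theta^2$ and $\theta_+\theta-\theta^2/2$ increase on $[\theta_-,\theta_+]$,
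\begin{equation}\label{eq:drift}
\theta_-\le m_j\le\theta_+,\qquad\partial_jm_j\ge0,\qquad\partial_tm_j\le0,\qquad\partial_tm_j+\theta_+\partial_jm_j\ge0 .
\end{equation}
All derivatives of $m_j$ in $(t,x)$ are bounded. Because $f_j$ is bounded above and below, the posterior variance is $O((1+|y|)^{-2})$, and so $\partial_{\lambda_j}m_j=O((1+|y|)^{-1})$. With growing data these facts are trivial. In both settings $\kappa$, its derivatives in $z$, and $\nabla_\omega\kappa$ are bounded on $Q$. Also $\partial_1\kappa<0$ and $\partial_2\kappa\ge e^{x_2}/C$.

For $r\le1$, let $\rho_r$ be the exit time from the cylinder $[t,t+r^2)\times\{|x'-x|<r\}$ of the process started at $z$. It\^o's formula for $|X_s-x|^2+s-t$ gives, for every stopping time $\rho\ge t$,
\begin{equation}\label{eq:exit}
\mathrm{Pr}_z(\rho\ge\rho_r)\le Cr^{-2}\,\E_z(\rho\wedge\rho_r-t).
\end{equation}
Since the drifts are positive, a coordinate at distance $r$ below a level avoids it for a time $s$ with probability at most $Cr/\sqrt s$. Integrating over $s$ gives
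\begin{equation}\label{eq:time}
\E_z(\tau_Q-t)\le C\dist(z,\partial Q).
\end{equation}

\noindent\textbf{Proof of Proposition~\ref{prop:value}}

(i) The argument is uniform over any bounded range of $c_u$, positive or not. Let $\varphi$ be smooth, convex, non-increasing and Lipschitz, and equal to zero exactly on $[0,\infty)$. Put $\varphi_n(w)=\varphi(nw)$. Let $W_n$ be the bounded solution of
\[
\cL W_n=\kappa-\varphi_n(W_n)\ \text{ in }Q,\qquad W_n=0\ \text{ on }\partial Q .
\]
The maximum principle gives $\varphi_n(W_n)\le\sup|\kappa|$, so $W_n\ge-C/n$. Since $\cL W_n\le\kappa$, with equality where $W_n>0$, It\^o's formula gives $W-C/n\le W_n\le W$.

The functions $\cL W_n$ are uniformly bounded. Extend $W_n$ by odd reflection in both spatial faces. The $L^p$ estimates then bound $W_n$ locally in $W^{2,1}_p$ for every $p<\infty$, and bound $\nabla_xW_n$ in a H\"older norm, uniformly in $n$ and in the location. Also $|W_n|\le C(T-t)$. Comparing $W_n$ with its time translate, and using that $\varphi_n$ is non-increasing, yields $|\partial_tW_n|\le C$.

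Let $w=\partial_{jj}W_n$. We first check that $w$ is bounded for fixed $n$. The function $h=\kappa-\varphi_n(W_n)-m\cdot\nabla_xW_n$ is bounded and H\"older continuous in $x$, say with exponent $\alpha$. With $P^j_s$ the Dirichlet heat semigroup of coordinate $j$,
\[
W_n(t)=-\int_0^{T-t}P^1_sP^2_sh(t+s)\,ds .
\]
Split $h$ into its trace on the face $x_j=\bar x_j$ and a remainder. The odd extension of the remainder is H\"older continuous in $x_j$, so it contributes $O(\int_0^Ts^{\alpha/2-1}ds)$ to $w$. The trace contributes at most
\[
\sup|h|\int_0^T|\partial_{jj}P^j_s1|\,ds=2\sigma_j^{-2}\sup|h|\int_0^T|\partial_sP_s^j1|\,ds\le2\sigma_j^{-2}\sup|h| .
\]

Differentiating the equation twice gives
\[
\cL w+(2\partial_jm_j+\varphi_n')w=\partial_{jj}\kappa-\partial_{jj}m_j\,\partial_jW_n-\varphi_n''\,(\partial_jW_n)^2\le C .
\]
The function $w$ is continuous up to $\partial Q$ except on its edges, which $Z$ almost surely avoids. On the face $x_j=\bar x_j$ the equation reads $\sigma_j^2w/2=\kappa-m_j\partial_jW_n$, so $|w|\le C$ there. On the other two faces $w=0$. Since $\varphi_n'\le0$, the Feynman--Kac formula gives $w\ge-C$, uniformly in $n$. This holds for both $j$, so the equation also bounds $\partial_{jj}W_n$ from above.

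The bounds pass to the limit $W$. We have $\cL W\le\kappa$ a.e., with equality in $D$, and the derivatives of $W$ vanish a.e.\ on $S$. Finally, $\{\kappa<0\}\cap Q\subset D$ by \eqref{eq:W}.

(ii) Put $\tau'=\tau\wedge\tau_Q$ for a stopping time $\tau$. It\^o's formula for $g$ and for $W$ gives, conditionally on $\omega$,
\[
g(x_0)+W(z_0)-\E[g(X_{\tau'})-c_u\tau']=\E\Big[W(Z_{\tau'})+\int_0^{\tau'}\kappa\one_S\,ds\Big].
\]
Since $r_f>c_2\bar I$, we have $R_\tau\le g(X_{\tau\wedge\zeta})-c_u\tau$. After the cap is reached, the protein reward cannot increase and the impurity is a submartingale. Hence $\E R_\tau\le\E[g(X_{\tau'})-c_u\tau]$. On the other hand, $R_\tau=g(X_{\tau'})-c_u\tau'$ on $\{\tau<\tau_Q\}$, and rewards are bounded. Stopping at the first time that $W(Z_t)\le1/n$ shows that $V=g(x_0)+W(z_0)$, and \eqref{eq:loss} follows. The same argument applies from any starting state in $Q$. \qed

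\medskip\noindent\textbf{Proof of Proposition~\ref{prop:limit}}

Write $W^\eps$ for the function \eqref{eq:W} with $c_u$ lowered by $\eps$. It suffices to prove \eqref{eq:lipomega} and the inclusion in \eqref{eq:shift} for small $\eps$, because the segment from $\omega'$ to $\omega$ can be subdivided.

\emph{Step 1: changing the parameter.} The generators for $\omega$ and $\omega'$ differ by $O(\eps)$ times first derivatives and pure second derivatives. By Proposition~\ref{prop:value}(i), for a large $C$ the non-negative function $W^{C\eps}(\cdot;\omega')$ satisfies $\cL W^{C\eps}\le\kappa$ a.e., where $\cL$ and $\kappa$ are those of $\omega$. It\^o's formula gives
\begin{equation}\label{eq:sandwich}
W(z;\omega)\le W^{C\eps}(z;\omega').
\end{equation}
Since $W^\eps\le W+\eps\E_z(\tau_Q-t)$, the bound \eqref{eq:lipomega} follows from \eqref{eq:time}.

\emph{Step 2: moving the state.} Fix the parameter and let $z'=z+(s,y,K\eps)\in Q$ with $|s|,|y|\le\eps$ and $K$ large. Drive processes $Z$ and $Z'$ from $z$ and $z'$ with the same Brownian increments, and measure time from their starts. Their first two coordinates differ by at most $C\eps$. By \eqref{eq:drift}, the impurity coordinate of $Z'$ exceeds that of $Z$ by at least $K\eps-C\eps\ge K\eps/2$.

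Let $\rho$ be the minimum of the optimal time for $W^\eps(z')$ and the exit time of $Z$ from $Q$. Then
\begin{align*}
W^\eps(z')-W(z)&\le\E\int_0^\rho\big(\kappa(Z_u)-\kappa(Z'_u)+\eps\big)\,du+\E W^\eps(Z'_\rho)\\
&\le\eps\,\E\int_0^\rho\big(C-Ke^{X^2_u}/C\big)\,du+\E W^\eps(Z'_\rho).
\end{align*}
By \eqref{eq:exit} with $r=1$, we have $\E\rho\le C\,\E(\rho\wedge\rho_1)$, and so $\E\int_0^\rho e^{X^2_u}du\ge e^{x_2}\E\rho/C$.

The term $W^\eps(Z'_\rho)$ vanishes unless $Z$ reaches the cap or the deadline strictly before $Z'$ stops, and then it is at most $C\eps$. If $s=y=0$, this never happens. In general, \eqref{eq:exit} bounds its probability by $C_z\E\rho$, where $C_z$ is bounded when $z$ stays away from these two faces. Thus $W^\eps(z')\le W(z)$ for large enough $K$. Together with \eqref{eq:sandwich}, and after enlarging $K$, this gives
\begin{equation}\label{eq:cone}
W(z+(s,y,K\eps);\omega)\le W(z;\omega')\qquad\text{if }|s|,|y|,|\omega-\omega'|\le\eps .
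\end{equation}
Here $K$ is uniform on compact subsets of $\{0<t<T,\ x_1<\bar x_1\}$, and $K=Ce^{-x_2}$ works everywhere if $s=y=0$. Part (i) and the inclusion in \eqref{eq:shift} follow.

For the last bound in \eqref{eq:shift}, let $z\in S_{\omega'}\cap Q$. If $z+K\eps\up\in Q$, then $W(\cdot;\omega)$ and its gradient vanish at that point, and we use $|\partial_{22}W|\le C$. Otherwise $\dist(z,\partial Q)\le K\eps$, and we use \eqref{eq:lipomega}.

\emph{Step 3: part (iii).} Couple the processes from $z$ and $z'=z+(s,0,r)\in Q$ as before. By \eqref{eq:drift}, $Z'$ has no more protein than $Z$, while its impurity and its impurity drift are at least as large. Use the optimal duration for $Z'$ as a rule for $Z$. It ends before $Z$ fails and by the deadline. The gain in $\min\{p,\bar P\}$ is at least as large for $Z$. The expected increase of impurity, $\E\int i_u(m_2+\sigma_2^2/2)\,du$, is no larger. By Proposition~\ref{prop:value}(ii), $W(z')\le W(z)$. \qed

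\medskip\noindent\textbf{Proof of Proposition~\ref{prop:smooth}}

Constants in this proof may depend on a compact subset of $F$. Put $U=-\partial_2W$ and $\varrho=\beta-x_2$. In $D$ the function $W$ is smooth in $z$. Proposition~\ref{prop:value}(i) and \eqref{eq:cone} give, in $D$ near the boundary,
\begin{equation}\label{eq:local}
W\le C\varrho^2,\qquad0\le U\le C\varrho,\qquad|\partial_tW|+|\partial_1W|\le CU .
\end{equation}
Since $\cL U+(\partial_2m_2)U=-\partial_2\kappa<0$, the function $U$ has no interior zero in $D$.

We know that $\kappa\ge0$ on the boundary. Suppose that $\kappa=0$ at a boundary point. Nearby, $\{\kappa<0\}$ is a smooth domain whose normal has a non-zero $x_2$-component, and in it $W>0$ and $\cL W<0$. Hopf's lemma gives $U>0$ at the point, which contradicts \eqref{eq:local}. Hence $\kappa\ge\kappa_0>0$ near the boundary.

\emph{Step 1: differentiability in $\omega$ inside $D$.} Let $\omega_n\ne\omega_n'$ both tend to $\omega$, with $(\omega_n'-\omega_n)/|\omega_n'-\omega_n|\to v$. By \eqref{eq:lipomega} and interior estimates, the difference quotients $(W(\cdot;\omega_n')-W(\cdot;\omega_n))/|\omega_n'-\omega_n|$ converge locally uniformly in $D_\omega$ along a subsequence. Every limit $H$ solves
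\[
\cL H=v\cdot\big(\nabla_\omega\kappa-(\nabla_\omega\cL)W\big),
\]
and the right-hand side is bounded. Moreover, $|H|\le C\dist(z,\partial Q)$ by \eqref{eq:lipomega}, and $|H|\le K(z)U$ by \eqref{eq:cone}. So $H$ is bounded and $H(Z_t)\to0$ as $t\uparrow\tau^*$. The Feynman--Kac formula determines $H$ uniquely and shows that it is linear in $v$. As both endpoints were allowed to vary, $\nabla_\omega W$ exists and is continuous in $(z,\omega)$ on $\{W>0\}$.

\emph{Step 2: ratios of derivatives.} Let $H$ be $\partial_1W$ or a component of $\nabla_\omega W$. Then $|H|\le CU$ and $|\cL H|+|\cL U|\le C$. For a boundary point $z^\circ$, let $O_r=D\cap\{|t-t^\circ|\le r^2,\ |x-x^\circ|\le r\}$, and let $\mathrm{osc}(r)$ be the oscillation of $H/U$ on $O_r$. We claim that there are constants $\Lambda>1$ and $\gamma\in(0,1)$ such that, for small $r$,
\begin{equation}\label{eq:osc}
\mathrm{osc}(r)\le(1-\gamma)\,\mathrm{osc}(\Lambda r)+Cr .
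\end{equation}

Since $\beta$ is Lipschitz, for a large $\Lambda$ the slice of $O_{\Lambda r/2}$ at time $t^\circ+9r^2$ contains a closed ball of radius $r$ on which $\varrho\ge r$. On this ball $\sum_j\sigma_j^2\partial_{jj}W=2\kappa+O(r)\ge\kappa_0$. The divergence theorem gives a point of the ball with $|\nabla_xW|\ge r/C$, and there $U\ge r/C$ by \eqref{eq:local}.

Let $[\alpha,\alpha+w]$ be the smallest interval containing the values of $H/U$ on $O_{\Lambda r}$. Replacing $H$ by $-H$ if necessary, we may assume that $h=H-\alpha U\ge wU/2$ at the point just found. We have $h\ge0$ and $|\cL h|\le C$ on $O_{\Lambda r}$. A chain of parabolic Harnack inequalities therefore gives, for each $\eta\in(0,1)$,
\[
h\ge wr/C_\eta-C_\eta r^2\qquad\text{on }O_{2r}\cap\{\varrho\ge\eta r\}.
\]
Put $\tilde h=h-\gamma w(U+W/r)$. Given $\eta$, choose $\gamma$ small and then $C'$ large. If $w<C'r$, then \eqref{eq:osc} is trivial. If $w\ge C'r$, then on $O_{2r}$,
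\[
\tilde h\ge0\ \text{ where }\varrho\ge\eta r,\qquad\tilde h\ge-C\gamma w\eta r\ \text{ everywhere},\qquad\cL\tilde h\le-\frac{\gamma w\kappa_0}{2r},
\]
with $C$ independent of $\eta$ and $\gamma$. Also $\tilde h$ vanishes on the boundary of $D$. For $z\in O_r$, It\^o's formula up to $\tau^*\wedge\rho_r$ and \eqref{eq:exit} yield
\[
\tilde h(z)\ge\frac{\gamma w}{r}\Big(\frac{\kappa_0}{2}-C\eta\Big)\E_z(\tau^*\wedge\rho_r-t).
\]
This is non-negative if $\eta$ was chosen small. Hence $H/U\ge\alpha+\gamma w$ on $O_r$, which proves \eqref{eq:osc}. By iteration, $\mathrm{osc}(r)\to0$ as $r\to0$, uniformly in $z^\circ$ and $\omega$.

\emph{Step 3: conclusion.} For small $w>0$, define $\beta_w$ locally by $W(t,x_1,\beta_w;\omega)=w$. The derivatives of $\beta_w$ in $x_1$ and $\omega$ are the ratios $H/U$, and they are continuous by Step 1. As $w\downarrow0$, $\beta_w\to\beta$ uniformly by Dini's theorem, and the derivatives converge uniformly by Step 2. So $\partial_1\beta$ and $\nabla_\omega\beta$ exist and are continuous.

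To prove \eqref{eq:quad}, take convergent sequences of parameters $\omega_n$ and boundary points $(t_n,x_n)$, and let $r_n\to0$. By \eqref{eq:local}, the functions $y\mapsto r_n^{-2}W(t_n,x_n+r_ny;\omega_n)$ converge locally uniformly along a subsequence, say to $W_\infty$. Let $u=y_1\partial_1\beta-y_2$, with all coefficients evaluated at the limit point. On the half-plane $u>0$, \eqref{eq:local} and Step 2 give, in the sense of distributions,
\[
\tfrac12\sum_j\sigma_j^2\partial_{jj}W_\infty=\kappa,\qquad\partial_1W_\infty=-\partial_1\beta\,\partial_2W_\infty,\qquad0\le W_\infty\le Cu^2 .
\]
Thus $W_\infty$ depends only on $u$ and equals $k^2u^2$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:positive}}

The coefficient $k$ is bounded, and $|\nabla_\omega\beta|\le K$ by \eqref{eq:shift}. So $a,b\le C\bar K$, where $\bar K=1+\sup_{t\le T}K(Z_t)$ has moments of all orders.

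By Girsanov's theorem, $X$ stays close to any given continuous path with positive probability. From a state in $D$, the process visits $\{\kappa<0\}$ before $\tau^*$ with positive probability, since $W>0$. The set $\{\kappa<0\}\cap Q$ is open in $Q$ and lies in $D$. Raising $x_1$ or lowering $x_2$ keeps $\kappa$ negative. Hence the cap is reached within $D$ with positive probability.

To show $\Gamma>0$, first note that if $x_1<\bar x_1$, $x_2<\bar x_2$ and $\kappa(T,x;\omega)>0$, then $(t,x)\in S_\omega$ for $t$ close to $T$, locally uniformly in $\omega$. Indeed, let $\kappa\ge\kappa_0>0$ on cylinders of a fixed size $r$ at these points. Then \eqref{eq:exit} and $W\le C(T-t)$ give
\[
W(z)\le\big(Cr^{-2}(T-t)-\kappa_0\big)\,\E_z(\tau^*\wedge\rho_r-t).
\]

By Assumption~\ref{ass}(ii), there is a region $G$ of points $x$, with $x_1$ near $\bar x_1$ and $x_2$ very negative, in which $\kappa<0$ at all times. Also $\kappa>0$ when $x_1$ is very negative. Fix an interior $\omega^\circ$ and a very negative $x_2^\circ$. Then $\kappa(T,x^\circ;\omega^\circ)=0$ for some $x_1^\circ<\bar x_1$, and at this point
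\[
\partial_{\lambda_2}\kappa=c_2e^{x_2^\circ}(\sigma_2^2+\partial_{\lambda_2}m_2)>0 .
\]
Take a short segment $[\omega^-,\omega^+]$ through $\omega^\circ$ in the direction of $\lambda_2$. Along it, $\kappa(T,x_1^\circ,x_2^\circ-1)<0<\kappa(T,x_1^\circ,x_2^\circ+1)$. At its ends, $\kappa(T,x^\circ;\omega^-)<0<\kappa(T,x^\circ;\omega^+)$. For $t$ close to $T$, it follows that $(t,x_1^\circ,\omega)\in F$ along the segment and that $\beta(t,x_1^\circ,\omega^-)>x_2^\circ\ge\beta(t,x_1^\circ,\omega^+)$. So $\partial_{\lambda_2}\beta(t,x_1^\circ,\omega)\ne0$ for some $\omega$ on the segment.

This boundary point can be reached within $D_\omega$. Since $\min_\omega W(z_0;\omega)>0$, some path from $z_0$ within $D_\omega$ reaches $\{\kappa<0\}$ before time $T-1/C$. It can then move to $G$ and wait there. Shortly before time $t$, it moves within $\{\kappa<0\}$ to $(x_1^\circ,x_2^\circ-1)$ and rises through the boundary. Nearby paths with nearby parameters have $a>0$, by the continuity in Proposition~\ref{prop:smooth}. \qed

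\medskip\noindent\textbf{Proof of Proposition~\ref{prop:track}}

\begin{lemma}\label{lem:hit}
Let $\tau'$ be the first entrance time into $S_{\omega'}$. Uniformly in $\omega$, $\omega'$ and $z$:
(i) if $d_{\omega'}(z)\le r\le1$, then $\mathrm{Pr}_z(\tau'\le t+Cr^2)\ge1/C$;
(ii) if $d_{\omega'}(z)\le r$ and $R\le1$, then $\mathrm{Pr}_z(\tau'>t+R^2)\to0$ as $r/R\to0$;
(iii) for $r>0$ and $p<\infty$, the time spent in $\{d_{\omega'}\le r\}$ before $\tau'$ has $L^p$ norm at most $C_pr^2$.
\end{lemma}

\begin{proof}
Let $d_{\omega'}(z)\le R<1$, and let $(t',x')\in S_{\omega'}$ lie in the cylinder of size $R$ at $z$. By Proposition~\ref{prop:limit}(iii), $S_{\omega'}$ contains every $(s,x_1',y)$ with $t'\le s\le T$ and $y\ge x_2'+\theta_+(s-t')$. Hence $\tau'\le t+2R^2$ if, during $[t+R^2,t+2R^2]$, $X^2$ stays above $x_2+(1+2\theta_+)R$ while $X^1$ passes from below $x_1-R$ to above $x_1+R$. (If $t+2R^2\ge T$, there is nothing to prove.)

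As the drift is bounded, this is implied by a fixed event of positive probability for the rescaled motion $(B_{t+R^2u}-B_t)/R$, $u\le2$. This gives (i) for $r<1$, and the case $r=1$ follows from $\tau'\le T$. By Blumenthal's law, the Brownian event almost surely occurs for infinitely many dyadic $R$. By scaling, the probability that it fails at $n$ consecutive dyadic scales depends only on $n$, and so it tends to zero. This gives (ii).

For (iii), start a block of length $Cr^2$ whenever $d_{\omega'}(Z_s)\le r$ and no block is running. By (i), the number of blocks started before $\tau'$ has a geometric tail. The case $r>1$ is trivial.
\end{proof}

The routine makes at most $Cc^{-2}\ln(1/c)$ steps. If $C_1$ is large, then during a step from distance $d$ the process moves by more than $d/4$ with probability at most $c^{20}$. Otherwise the triangle inequality gives $d_{\omega'}\ge d/2$ throughout the step. A union bound proves the second assertion. It also shows that measurements after $\tau'$ contribute $o(1)$ to the expected count.

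Each block of length $CR^2$ contains at most $C\ln(1/c)$ steps that start with $d_{\omega'}\in(R/2,R]$. By the proof of Lemma~\ref{lem:hit}(iii), the expected number of such steps before $\tau'$ is $O(\ln(1/c))$. There are $O(\ln(1/c))$ dyadic values of $R$, which gives the count. Finally, after $\mathrm{Track}(\omega,c)$ we have $W\le Cc$, so harvesting has loss $O(c)$ by \eqref{eq:loss}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}}

Put $\delta=c^{1/4}$ and
\[
\Phi(y)=\frac{a^2}{2(q+y)}+\frac{b^2}{q}+y,\qquad y\ge0 .
\]
With small data, all terms involving $b$ are omitted, and we read $0/0$ as $0$. The unique minimizer of $\Phi$ is $y^*=(a/\sqrt2-q)^+$. Both parts of the theorem amount to
\begin{equation}\label{eq:goal}
\delta^{-2}\cG^*(c)\to\E\,\Phi(y^*).
\end{equation}

Both bounds use the following description of an economic harvest. Evaluate $\kappa$, $k$ and $s^2=\sigma_2^2+\sigma_1^2(\partial_1\beta)^2$ at the harvest point, so that $\kappa=k^2s^2$. Define $B'$ by letting $\delta sB'_u$ be the increment of $\sigma_2B^2-\sigma_1(\partial_1\beta)B^1$ over $[\tau^*,\tau^*+\delta^2u]$. Conditionally on $\cF_{\tau^*}$, it is a standard Brownian motion. Since $\beta$ is Lipschitz in $t$ and $\partial_1\beta$ is continuous,
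\begin{equation}\label{eq:zoom}
\delta^{-1}\big(X^2_t-\beta(t,X^1_t,\omega)\big)=sB'_u+o_P(1),\qquad t=\tau^*+\delta^2u,
\end{equation}
uniformly for bounded $u$.

\medskip\noindent\emph{Upper bound.} Fix $\eta$ and $\nu$, and use the policy of Appendix~\ref{app:alg}. Put $v=(\hat\omega_1-\omega)/\delta$. Let $\hat\tau$ be the first entrance time into $S_{\hat\omega_1}$ after the second burst.

\emph{Step 1: a good event.} The drift changes each normalized increment by $O(c^{3/2})$. Hence $v$ and $(\hat\omega_0-\omega)/\delta$ have bounded moments of all orders. With probability $1-O(c^{10})$, all of the following hold:
\begin{itemize}
\item both estimates are within $\delta^{7/8}$ of $\omega$, and $\bar K\le\delta^{-1/8}$;
\item $X$ moves by at most $c$ during each burst;
\item both tracking phases satisfy the distance bound of Proposition~\ref{prop:track}.
\end{itemize}
We work on this event, since its complement contributes $o(\delta^2)$ to the loss. By Assumption~\ref{ass}(iii), $d_{\hat\omega_0}(z_0)\ge1/C$. Thus $d_{\hat\omega_0}(Z_t)\ge\delta^{1/2}/4$ until the second burst ends. By \eqref{eq:shift}, a visit to $S_\omega$ or $S_{\hat\omega_1}$ would give $d_{\hat\omega_0}\le2\delta^{3/4}$. So neither set is entered by then, and $\tau<\hat\tau\le\tau_Q$.

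Moreover, $W(Z_\rho)\le C\delta^{1/2}$. Since $W(Z_t)$ is continuous and positive on $[0,\tau^*)$, we have $\rho\to\tau^*$ in probability. With $y=\nu(Z_{\tau^*},\omega)$, Proposition~\ref{prop:track} gives
\begin{equation}\label{eq:count}
\delta^2\E N\to\eta+\E y .
\end{equation}

\emph{Step 2: uniform integrability.} By \eqref{eq:loss}, the loss is at most $\delta^2\E\Xi+o(\delta^2)$, where
\[
\Xi=\delta^{-2}\Big(W(Z_\tau)+\int_0^{\hat\tau}\kappa\one_S\,dt\Big)
\]
on the good event and $\Xi=0$ off it. The state $Z_\tau$ is within $2c$ of $S_{\hat\omega_1}$, so \eqref{eq:shift} gives $W(Z_\tau)\le Cc+C\bar K^2\delta^2|v|^2$. Whenever $Z_t\in S$, the same estimate gives $d_{\hat\omega_1}(Z_t)\le\bar K\delta|v|$. Apply Lemma~\ref{lem:hit}(iii) at the end of the second burst, with $r=2^n\delta|v|$. By H\"older's inequality, the integral in $\Xi$ has $L^2$ norm at most
\[
C\delta^2\sum_{n\ge1}4^n\Pr(\bar K\ge2^{n-1})^{1/4}\le C\delta^2 .
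\]
Thus $\Xi$ is bounded in $L^2$.

\emph{Step 3: the loss of one batch.} By Lemma~\ref{lem:hit}(ii), $\hat\tau-\tau\le\delta^6$ with probability tending to one. Hence $W(Z_\tau)=W(Z_{\hat\tau})+o_P(\delta^2)$. Also $(\tau^*-\hat\tau)^+\to0$ in probability, because $\hat\tau\ge\rho$. There are three cases.

(a) \emph{The harvest is economic.} Let $\Delta=v\cdot\nabla_\omega\beta$ at the harvest point. Near that point, the control limit of $\hat\omega_1$ exceeds the true one by $\delta(\Delta+o_P(1))$. By \eqref{eq:zoom}, $(\hat\tau-\tau^*)^+=O_P(\delta^2)$, and so \eqref{eq:quad} gives $W(Z_{\hat\tau})=\delta^2(k^2(\Delta^-)^2+o_P(1))$.

Again by \eqref{eq:zoom}, the integral in $\Xi$ is at most $\delta^2(\kappa\Theta+o_P(1))$. Here $\Theta$ is the time that $sB'$ spends above zero before it reaches $\Delta^+$. The second burst ends before $\tau^*$, so $\Delta$ is known at $\tau^*$, and $\Theta$ has conditional mean $(\Delta^+)^2/s^2$. The two leading terms together have conditional mean $k^2\Delta^2$.

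(b) \emph{The harvest is at the cap or the deadline.} Condition on $(\theta,\lambda)$, on $X^1$ and on the Brownian bridge of $X^2$ over $[0,T]$. What remains of $X^2$ is a Gaussian slope. By Proposition~\ref{prop:limit}(i), the slopes for which this case occurs form a lower half-line, and its endpoint has probability zero. So almost surely a slightly steeper path also stays in $D$ before $\tau^*$. As $D$ contains a neighborhood of $z_0$, there is a random $\eta'>0$ such that $Z_t+\eta'\up\in D$ for all $t<\tau^*$. By \eqref{eq:shift}, $\hat\tau=\tau^*$ once $\bar K\delta|v|\le\eta'$. Hence $\Xi=o_P(1)$.

(c) \emph{The harvest is at the failure limit.} Here $\hat\tau\le\tau^*=\zeta$, and the integral in $\Xi$ vanishes. The vector $(\zeta,X^1_\zeta,\omega)$ has a density. By Rademacher's theorem, $\beta$ is almost surely differentiable at this point. Its gradient there is zero, because $\beta$ takes its largest value $\bar x_2$. With $r=\bar x_2-X^2_{\hat\tau}$, it follows that
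\[
r\le\bar x_2-\beta(\hat\tau,X^1_{\hat\tau},\hat\omega_1)=o_P\big(|Z_\zeta-Z_{\hat\tau}|+\delta\big).
\]
The strong Markov property at $\hat\tau$ gives $\zeta-\hat\tau=O_P(r^2)$ and $|Z_\zeta-Z_{\hat\tau}|=O_P(r)$. Therefore $r=o_P(\delta)$. By \eqref{eq:lipomega}, $W(Z_{\hat\tau})\le C\delta|v|r=o_P(\delta^2)$.

Let $\psi=k\nabla_\omega\beta$ at an economic harvest, and $\psi=0$ otherwise. Steps 2 and 3 show that $\E\Xi\le\E(\psi\cdot v)^2+o(1)$.

\emph{Step 4: the estimation error.} Put $\hat y=\nu(Z_\rho,\hat\omega_0)$. Expanding the logarithm of the pooled variance gives
\[
v_{\lambda_j}=\frac{\sqrt q\,\xi_j+\sqrt{\hat y}\,\xi_j'}{\sqrt2\,(q+\hat y)}+o_P(1),\qquad v_{\theta_j}=\frac{\sigma_j\xi''_j}{\sqrt q}+o_P(1).
\]
Here $\xi$ and $\xi''$ are the standardized sums of squares and sums of the historical errors, and they are absent with small data. Their components are uncorrelated and independent of $(X,\omega)$. The vector $\xi'$ is the standardized sum of squares of the Brownian increments in the second burst. Given $\cF_\rho$, it is centered with identity covariance. All of these variables have bounded moments.

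The martingale $M_t=\E[\psi\mid\cF_t]$ is continuous and depends only on $(X,\omega)$, so $M_\rho\to\psi$ in every $L^p$, $p<\infty$. Replace $\psi$ by $M_\rho$ and integrate out $\xi'$. Then replace $(M_\rho,\hat y)$ by $(\psi,y)$ and integrate out $\xi$ and $\xi''$. This gives
\begin{equation}\label{eq:upperloss}
\limsup\delta^{-2}\ell(\pi)\le\E\Big[\frac{a^2}{2(q+y)}+\frac{b^2}{q}\Big].
\end{equation}
With \eqref{eq:count}, we obtain $\limsup\delta^{-2}\cG(\pi)\le\eta+\E\,\Phi(y)$.

The variable $y^*$ is a measurable function of $(Z_{\tau^*},\omega)$. By Lusin's theorem, $\nu$ can be chosen so that $y$ is arbitrarily close in probability to the projection of $y^*$ onto $[\eta,1/\eta]$. Letting $\eta\to0$ and using dominated convergence proves the upper bound in \eqref{eq:goal}.

\medskip\noindent\emph{Lower bound.} Consider any policies with $\cG(\pi)\le C\delta^2$. Fix $M>0$, $\eta>0$, and a continuous function $\chi(t,x_1,\omega)\in[0,1]$ with compact support in $F$. Write $\chi^*=\chi(\tau^*,X^1_{\tau^*},\omega)$ and define
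\[
Y=\chi\cdot\min\big\{\delta^{-2}k^2(X^2_\tau-\beta)^2,\ M\big\},
\]
where $\chi$, $k$ and $\beta$ are evaluated at $(\tau,X^1_\tau,\omega)$. We set $Y=0$ where $\chi=0$.

\emph{Step 1: reduction to estimation.} We claim that
\begin{equation}\label{eq:reduce}
\tau\to\tau^*\ \text{ in probability}\qquad\text{and}\qquad\delta^{-2}\ell(\pi)\ge\E Y-o(1).
\end{equation}
All terms in \eqref{eq:loss} are non-negative, so we may treat disjoint events separately.

On $\{\tau\le\tau^*\}$, we have $W(Z_\tau)\to0$ in probability, and hence $\tau\to\tau^*$. By \eqref{eq:quad}, $\delta^{-2}W(Z_\tau)\ge Y-o_P(1)$ on this event. If $\tau>\tau^*$ and the benchmark harvest is forced, then $\tau^*=\tau_Q$. So \eqref{eq:loss} gives $\tau\to\tau^*$, and $Y=o_P(1)$.

It remains to consider $A=\{\tau>\tau^*,\ \chi^*>0\}$, which belongs to $\cF_{\tau^*}$. On $A$, let $\upsilon=(\tau-\tau^*)/\delta^2$, and fix $u_0>0$. By \eqref{eq:zoom} and It\^o's formula for $((B')^+)^2$,
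\begin{align}
\delta^{-2}\E\Big[\one_A\int_0^{\tau\wedge\tau_Q}\kappa\one_S\,dt\Big]&\ge\E\Big[\one_A\,\kappa\int_0^{\upsilon\wedge u_0}\one\{B'_u>0\}\,du\Big]-o(1)\nonumber\\
&=\E\big[\one_A\,\kappa\,((B'_{\upsilon\wedge u_0})^+)^2\big]-o(1).\label{eq:late}
\end{align}
On $A\cap\{\upsilon\le u_0\}$, \eqref{eq:quad} and \eqref{eq:zoom} give
\[
\delta^{-2}W(Z_{\tau\wedge\tau_Q})=\kappa((B'_\upsilon)^-)^2+o_P(1),\qquad Y\le\min\{\kappa(B'_\upsilon)^2,M\}+o_P(1).
\]
So the event $A$ contributes at least $\E[\one_AY]-M\Pr(A,\upsilon>u_0)-o(1)$ to $\delta^{-2}\ell(\pi)$.

On $A$ we have $\kappa\ge1/C$, and the left-hand side of \eqref{eq:late} is bounded. By optional stopping,
\[
\E[\one_A|B'_{\upsilon\wedge u_0}|]=2\E[\one_A(B'_{\upsilon\wedge u_0})^+]\le C+o(1),
\]
with $C$ independent of $u_0$. Doob's inequality then gives
\[
\limsup_{c\to0}\Pr(A,\upsilon>u_0)\le Cu_0^{-1/4}+\Pr\Big(\sup_{u\le u_0}|B'_u|<u_0^{1/4}\Big),
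\]
which tends to zero as $u_0\to\infty$. This proves the inequality in \eqref{eq:reduce}. Since $\chi$ is arbitrary, it also proves that $\tau\to\tau^*$.

\emph{Step 2: the posterior at the harvest.} Let $\mathcal H$ be generated by everything that the policy observes, its randomization, and the following additional information:
\begin{itemize}
\item the state $X_\tau$;
\item $\lceil\eta\delta^{-2}\rceil$ further independent draws from $\mathcal N(0,\sigma_j^2)$ for each $j$;
\item with small data, the value of $\theta$.
\end{itemize}
The number $n$ of Gaussian observations per coordinate satisfies $n\delta^2=q+\eta+\delta^2N+o(1)$.

Each sampling time and the harvesting time are chosen from earlier observations. The likelihood is therefore the product of the Gaussian densities of the observed increments and draws. It is proportional to
\[
\prod_j\exp\Big\{-n\Big(\lambda_j-\hat\lambda_j+\tfrac12e^{-2(\lambda_j-\hat\lambda_j)}\Big)-\frac{(J+\tau)(\theta_j-\hat\theta_j)^2}{2\sigma_j^2}\Big\},
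\]
where $\hat\omega$ is the unconstrained maximum likelihood estimate. The second term is absent with small data.

Given $(\theta,\lambda)$, the standardized observations form an initial segment of an i.i.d.\ standard normal sequence, with the historical and additional draws listed first. Since $n\ge\eta\delta^{-2}$, the strong law of large numbers gives $\hat\omega\to\omega$ in probability. Next, $u+\frac12e^{-2u}-\frac12$ equals $u^2+O(u^3)$ near zero and is at least $u^2/C$ on bounded sets. The prior density is continuous and positive. By dominated convergence, the posterior law of
\[
\sqrt{2n}\,(\lambda_j-\hat\lambda_j)\quad\text{and, with growing data,}\quad\sqrt J\,(\theta_j-\hat\theta_j)/\hat\sigma_j,\qquad j=1,2,
\]
tends in total variation to that of independent standard normals. The convergence is uniform over $n\ge\eta\delta^{-2}$ and over $\hat\omega$ in compact subsets of $\operatorname{int}\Omega$.

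\emph{Step 3: conclusion.} Given $\mathcal H$, the only random quantity in $Y$ is $\omega$, and $\omega-\hat\omega=O_P(\delta)$. By Proposition~\ref{prop:smooth}, we may evaluate $\chi$ and $k$ at $\hat\omega$ and linearize $\beta$ around $\hat\omega$. This changes $\E Y$ by $o(1)$. The variable $k(X^2_\tau-\beta)/\delta$ then becomes an $\mathcal H$-measurable shift of an asymptotically centered Gaussian variable. Its variance is $a^2/(2n\delta^2)+b^2/q$, with \eqref{eq:ab} evaluated at $(\tau,X^1_\tau,\hat\omega)$.

A shift cannot decrease the expected truncated square of a centered Gaussian variable. Let $\Psi_M(w)=\E\min\{w\xi^2,M\}$ for a standard normal $\xi$. By uniform continuity we may move the evaluation point back to $(\tau^*,X^1_{\tau^*},\omega)$. Then \eqref{eq:reduce} gives
\begin{equation}\label{eq:lower}
\delta^{-2}\cG(\pi)\ge\E\,\phi(\delta^2N)-o(1),\qquad\phi(y)=\chi^*\,\Psi_M\Big(\frac{a^2}{2(q+\eta+y)}+\frac{b^2}{q}\Big)+y .
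\end{equation}
Take a sequence along which $\chi\uparrow\one_F$, $M\uparrow\infty$ and $\eta\downarrow0$. The random functions $\phi$ are continuous, are at least $y$, and increase to $\Phi$. Hence their infima over any closed subset of $[0,\infty)$ increase to the infimum of $\Phi$ over that set. By monotone convergence, $\E\inf\phi\uparrow\E\,\Phi(y^*)$. This proves \eqref{eq:goal}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:structure}}

(i) The convergence of $\tau$ is part of \eqref{eq:reduce}. Fix $\eps>0$ and put $G_\phi=\inf_{|y-y^*|\ge\eps}\phi(y)-\inf_y\phi(y)\ge0$, where $y\ge0$ in both infima. By \eqref{eq:goal} and \eqref{eq:lower},
\[
\limsup_{c\to0}\E\big[G_\phi\one\{|\delta^2N-y^*|\ge\eps\}\big]\le\E\,\Phi(y^*)-\E\inf\phi .
\]
As $\phi\uparrow\Phi$, the right-hand side tends to zero. The variable $G_\phi$ converges almost surely to a strictly positive limit, because $y^*$ is the unique minimizer of $\Phi$. Hence $\Pr(|\delta^2N-y^*|\ge\eps)\to0$.

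(ii) Let $N_t$ count the measurements up to a fixed time $t$. It is $\cF_t$-measurable. On $\{t<\tau^*\}$, the probability $P_t=\Pr(a=0\mid\cF_t)$ does not depend on $c$, and it is positive by Proposition~\ref{prop:positive}. By (i),
\[
\E\big[P_t\one\{t<\tau^*,\ \delta^2N_t\ge\eps\}\big]\le\Pr(a=0,\ \delta^2N\ge\eps)\to0 .
\]
Thus $\delta^2N_t\one\{t<\tau^*\}\to0$ in probability. Applying this on a finite grid of mesh less than $\eta$ handles the measurements before $\tau^*-\eta$. With probability tending to one there are none after $\tau^*+\eta$, since $\tau\to\tau^*$. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor}}

Suppose $\ell(\pi)\le\eps$ and put $c=2\eps^2/\Gamma^2$. Theorem~\ref{thm:main}(i) gives $\eps+c\,\E N\ge(2-o(1))\eps$, which is the lower bound.

For the upper bound, fix $\gamma>0$. By \eqref{eq:count} and \eqref{eq:upperloss}, we can choose $\eta$ and $\nu$ so that both $\ell(\pi)/\sqrt c$ and $\sqrt c\,\E N$ are at most $(1+\gamma)\Gamma/\sqrt2$ for small $c$. Choose $c$ so that $(1+\gamma)\Gamma\sqrt{c/2}=\eps$. Then $\ell(\pi)\le\eps$ and $\E N\le(1+\gamma)^2\Gamma^2/(2\eps)$.

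If the variances are known, run $\mathrm{Track}(\omega,c)$ with $c=\eps/C$ and apply Proposition~\ref{prop:track} and its proof. \qed

\end{document}
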